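# A BANDIT PROBLEM WITH LIMITED SUPPLIES AND FLOWTIME WEIGHTS IS PSPACE-COMPLETE WITH TWO SPARE PULLS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a Bayesian bandit with independent, finitely supported arms and a limited supply of pulls for each arm. A cost paid when $j$ stages remain is counted $j$ times. Let $s$ be the excess of the total supply over the number of stages, and let $K$ bound the supply of each arm. We determine the complexity of the problem for every fixed $s$ and $K$, the number of arms being part of the input. If $s\le1$ or $K=1$, the classical index rule is optimal and the problem is solved in polynomial time. In every other case it is PSPACE-complete. Hardness already holds when $s=2$ and every arm has two pulls of the same unknown cost, which takes at most twelve values.

## 1. Introduction

Consider $n$ stages and finitely many arms, of which arm $i$ can be pulled at most $k_i$ times. One arm is pulled in each stage. Given an unknown parameter $u_i$, the costs of arm $i$ are independent and identically distributed, and the parameters have independent priors. The cost $Z_t$ of the $t$-th stage is observed, and we wish to minimize
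$$E\sum_{t=1}^n(n+1-t)Z_t .$$
We put $N=\sum_i k_i$ and call $s=N-n\ge0$ the *surplus*.

This is the model of Hamada and Ross [6], with their weights $\beta_j=j$ and any number of arms. In their production example an arm is a tool which can make a limited number of products, and the objective is the expected total flowtime. Equivalently, one machine has $N$ jobs, grouped into classes of unknown speed, and $s$ of the jobs are to be left undone.

For $s=0$ an index rule is optimal; see Gittins [2] and, for Bayesian scheduling, Hamada and Glazebrook [5] and Rieder and Weishaupt [11]. Hamada and Ross treat two arms, one known, with $s\ge1$. They set index rules aside because their critical values depend on $n$. In their Table 1, however, the entries with $s=1$ do not change with $n$ when the state of the unknown arm is fixed. This suggests a question: *how large a surplus does the index solution survive, and how hard is the problem just beyond that point?*

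A fixed surplus looks like a small complication. With known costs one discards the $s$ longest jobs. With unknown costs, the weights of the $N$ positions differ from a linear sequence only in the last $s-1$ places. We show that the index solution survives one spare pull, and that a second spare pull makes the problem PSPACE-complete as soon as arms can be pulled twice.

Papadimitriou and Tsitsiklis [10] proved PSPACE-hardness for restless bandits, whereas our arms change only when pulled. Madani, Lizotte and Greiner [7] proved NP-hardness of budgeted Bayesian selection with unequal sampling costs. Moseley, Pruhs, Uetz and Zhou [8] proved #P-hardness of minimizing expected flowtime on parallel machines. Closest in spirit is Pandora's problem with nonobligatory inspection, another small departure from an index theorem, which Fu, Li and Liu [1] showed to be NP-complete. There, as Guha, Munagala and Sarkar [4] found, one box is kept in reserve until an observation triggers a return to the index rule. Our construction uses a reserve arm in the same way. The new point is that the random time of the return can be used to encode an entire game against nature. We know of no earlier hardness result for a bounded surplus.

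Section 2 sets up the recursion and treats the easy cases by a known argument. Section 3 solves a family of problems with $s=2$ and three cost values. Section 4 perturbs this family to obtain the main theorem.

## 2. Formulation by dynamic programming.

All parameters and costs take finitely many values. A state $x$ lists the remaining supply and the posterior distribution of each arm. Let $\mu_i(x)$ be the expected cost of pulling arm $i$, and let $x^i$ be the resulting state. The minimum expected cost satisfies $G_0=0$ and
$$G_n(x)=\min_i\{n\mu_i(x)+E\,G_{n-1}(x^i)\},\tag{1}$$
where $i$ ranges over the arms which are not exhausted.

For fixed $s\ge0$ and $K\ge1$, let $\mathcal B(s,K)$ be the following problem. We are given arms with supplies at most $K$, their priors and cost distributions as rational tables, and a rational number. We must decide whether $G_{N-s}$ at the initial state is at most that number.

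This problem is in PSPACE. Indeed, multiply (1) by the probability of the current history and evaluate it depth first. The depth is $n$, and all the numbers have a common denominator of polynomial length.

The *index* of an arm in a given state is
$$\nu=\min_\tau\frac{E(Z_1+\cdots+Z_\tau)}{E\tau},$$
where $Z_1,Z_2,\dots$ are its future costs and $\tau$ ranges over stopping times between 1 and its remaining supply. The *index rule* pulls an arm of least index.

Suppose for the moment that all $N$ pulls are made. Let $Z_{i,r}$ be the cost of the $r$-th pull of arm $i$, and let $\nu^*_{i,r}$ be the largest index of that arm before any of its first $r$ pulls. For each of the $k_ik_j$ pairs consisting of a pull of $i$ and a pull of $j$, take the cost of the earlier pull, and call the sum $X_{ij}$. Then
$$\sum_{t=1}^N(N-t)Z_t=\sum_{i<j}X_{ij}+\sum_{i,r}(k_i-r)Z_{i,r}.\tag{2}$$
The last sum does not depend on the strategy. We need the index theorem in the following pairwise form. The proof is Weber's prevailing charge argument [14].

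**LEMMA 1.** *The index rule minimizes every $EX_{ij}$, and the minimum is $\sum_{r,r'}E\min(\nu^*_{i,r},\nu^*_{j,r'})$.*

PROOF. Divide the pulls of arm $i$ into runs, starting a new run whenever its index is at least as large as all its earlier indices. On a run which starts at index $v$ we have $\nu^*_{i,r}=v$.

By the definition of the index, the sum of $Z_{i,r}-v$ over a stopped initial part of the run has nonnegative conditional expectation. For the whole run this expectation is zero. Indeed, in the stopping problem with running cost $Z-v$, continuing is strictly better than stopping exactly when the current index is below $v$.

Given the cost sequences of the other arms, the number of pulls of $i$ which precede a specified pull of $j$ is a stopping time for $i$. Hence $EX_{ij}$ does not increase when each cost is replaced by the corresponding $\nu^*$. This gives the lower bound. The index rule never interrupts a run and takes the runs in nondecreasing order of $v$, so it attains the bound. □

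**THEOREM 1.** *If $s\le1$ or $K=1$, the index rule is optimal and $\mathcal B(s,K)$ can be solved in polynomial time.*

PROOF. If $s=1$, the objective is the expectation of (2), since the last weight in (2) is zero. If $s=0$, it exceeds that expectation by the constant $E\sum_{i,r}Z_{i,r}$. Thus Lemma 1 applies.

For fixed $K$ each arm has polynomially many histories. Their indices can be computed backwards, since an optimal $\tau$ continues while the index is below a threshold, and only polynomially many thresholds need be tried. Lemma 1 then gives the value.

If $K=1$, an observation says nothing about any remaining pull. It is therefore optimal to take the $n$ smallest prior means in increasing order. □

## 3. Optimal strategy for three-valued costs.

From now on $s=2$ unless stated otherwise. We allow negative costs, since adding a constant to every cost changes the objective by a constant.

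Fix $m\ge2$ and $0<\varepsilon\le1/(100m)$, and put
$$a=\frac{\varepsilon^2}{2},\qquad p=\frac{\varepsilon-a}{2},\qquad p_0=1-\varepsilon-p,\qquad b=\frac{1+\varepsilon}{3}.$$
We use two kinds of arm. Each has two pulls of equal cost.

- An arm $F$ costs $-1,0,1$ with probabilities $p,p_0,\varepsilon$. Its mean is $\mu_F=\varepsilon-p$.
- The reserve arm $L$ costs $-1,1$ with probabilities $b,1-b$. Its mean is $\mu_L=(1-2\varepsilon)/3$.

The first pull *opens* an arm and leaves one pull of known cost. A state is thus a collection of *items* of the kinds $-1,L,0,F,1$. Their indices are strictly increasing in this order, being
$$-1,\qquad -\frac{\varepsilon}{1+b},\qquad 0,\qquad \frac{a}{2-\varepsilon},\qquad 1.$$

Let $U(x)$ be the minimum expectation of (2) from state $x$. The *excess* of a move is the expectation of (2) when that move is followed by the index rule, minus $U(x)$. By Lemma 1, the excess of pulling an item $X$ is a sum of terms $D(X,Y)$ over the other items $Y$. The term is zero if $X$ has index at most that of $Y$. The other values are as follows.

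| $X\backslash Y$ | $-1$ | $L$ | $0$ | $F$ |
|---|---|---|---|---|
| $L$ | $1+\mu_L$ | | | |
| $0$ | $1$ | $\varepsilon$ | | |
| $F$ | $1+\mu_F$ | $\kappa$ | $a$ | |
| $1$ | $2$ | $2(1-\mu_L)$ | $1$ | $2(1-\mu_F)$ |

To check the entries $\varepsilon$, $a$ and $\kappa$, consider a first pull together with the second pull if that is negative. For $L$ this has expected cost $-\varepsilon$ and expected length $1+b$. For $F$ it has expected cost $a$ and expected length $1+p$. Interchanging the two gives
$$\kappa=a(1+b)+\varepsilon(1+p).$$
The remaining entries are immediate. Every entry of the table is at least $a$.

Let $T(x)$ be the expected total cost of all pulls remaining in $x$, and let $x_t$ be the state after $t$ stages. Since $n+1-t=(N-t)-1$, telescoping gives
$$E\sum_{t=1}^n(n+1-t)Z_t=U(x_0)-T(x_0)+E\Big[\sum_{t=1}^n\text{excess}_t+R(x_n)\Big],\tag{3}$$
where $R=T-U$. In the final state two pulls remain. If they are known, $R$ is the larger of their costs. If they form an unopened arm, $R$ is its mean. Let $V(x)$ be the minimum of the last expectation in (3) from $x$. Clearly $V\ge-1$.

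Consider states with at most $m$ items of the kinds $F$ and $0$ together. Such a state is in *phase I* if it contains $L$ and no item $1$. It is in *phase II* if it contains an item $1$. We call the following moves *canonical*.

- In phase I, pull an item $-1$ if there is one, otherwise an $F$ if there is one, and otherwise a $0$.
- In phase II, follow the index rule.

Canonical moves never lead out of these two phases.

**LEMMA 2.** *In both phases every canonical move is optimal. Every other move increases the expected cost by at least $a$.*

PROOF. We use induction on the number of remaining pulls.

*Phase II.* We claim that $V=1$. This is true in a final state. By induction, a move which leaves an item $1$ has value 1 plus its excess. The excess is zero for canonical moves and at least $a$ for the others.

It remains to consider pulling the only item $1$. If at least three pulls are left afterwards, the table gives an excess of at least $7/3$, so the value is at least $4/3$. If exactly two are left, they are an unopened arm of mean $\mu\le1/3$ or known costs $c\le c'\le0$. The value is then $2-\mu$ or $2-c$, which again exceeds $4/3$.

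*Phase I.* Suppose there are $f$ items $F$ and $g$ items $0$. Canonical play has the value $\Psi(f,g)$ given by $\Psi(0,g)=\mu_L+\varepsilon g$ and
$$\Psi(f,g)=ag+\kappa+\varepsilon+p\Psi(f-1,g)+p_0\Psi(f-1,g+1).\tag{4}$$
Since $ag+\kappa\le2\varepsilon$, it follows that
$$0\le\Psi(f,g)\le\mu_L+\varepsilon g+4\varepsilon f<0.4 .$$
Also, $\Psi$ is affine in $g$. Its slope satisfies $\psi_0=\varepsilon$ and $\psi_f=a+(1-\varepsilon)\psi_{f-1}$. Because $\varepsilon^2=2a$, we have $\psi_f\le\varepsilon-a$ for $f\ge1$.

There are three kinds of noncanonical move.

(i) An item $-1$ is present and another item is pulled. The excess is at least 1. The subsequent expected value is nonnegative, by induction if the item is $F$ or $0$, and because $(1-b)-b>0$ if it is $L$.

(ii) No item $-1$ is present and $L$ is opened. With probability $1-b$ we enter phase II. Otherwise $R$ can be negative only if some $F$ later shows $-1$. The value is therefore at least $1-b-mp>0.6$.

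(iii) No item $-1$ is present, $f\ge1$, and a $0$ is pulled. The value is
$$\varepsilon+\Psi(f,g-1)=\Psi(f,g)+\varepsilon-\psi_f\ge\Psi(f,g)+a.$$

In each case the value exceeds $\Psi(f,g)$ by at least $a$. □

**THEOREM 2.** *For $s=K=2$ there is no function of $n$ and of an arm's own state such that pulling any arm which minimizes it is always optimal.*

PROOF. The states $\{L,F,0\}$ and $\{F,0,1,1\}$ both have $n=3$. By Lemma 2, the only optimal move is $F$ in the first and $0$ in the second. □

Lemma 2 has a simple interpretation. Until an expensive job is found, the two spare places are best spent on the unopened arm $L$, and holding it back costs a little at every stage. Opening an $F$ may reveal an expensive job and end this wait, so the arms $F$ go before the items $0$. Once such a job is found, the items $0$ go first.

## 4. Case of general priors.

Lemma 2 leaves the order of the arms $F$ free. We now perturb their costs so that this order has to solve the following *ordering problem*.

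There are $m$ objects. Object $i$ has a number $\ell_i$ and a positive random variable $y_i$ with finitely many values. The $y_i$ are independent. The objects are chosen one at a time, adaptively, and $y_i$ is revealed when $i$ is chosen. Let $t_i$ be the rank of $i$, and let $S_t$ be the set of the first $t$ objects. The cost is
$$\begin{aligned}
C&=\sum_{t=1}^{m-1}\Big\{\sum_{i\in S_t}\ell_i-\sum_{i<j\text{ in }S_t}\max(y_i,y_j)\Big\}\\
&=\sum_i(m-t_i)\ell_i-\sum_{i<j}\big(m-\max(t_i,t_j)\big)\max(y_i,y_j).
\end{aligned}\tag{5}$$
Let $\Gamma$ be the minimum of $EC$.

**LEMMA 3.** *Let an ordering problem with rational data be given, and let $Y\ge1$ be an integer bounding all $y_i$ and $|\ell_i|$. Let $0<\varepsilon\le1/(100m)$ be rational, $N=2m+2$ and $\delta=a/(3N^2Y)$. In polynomial time one can construct a number $A$ and a bandit with surplus 2 whose minimum expected cost is*
$$G=A+\delta\varepsilon\{\Gamma+O(\varepsilon m^4Y)\},$$
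*with an absolute implied constant. Each arm has two pulls of equal cost in $[1,3]$. If each $y_i$ has at most five values, each arm has at most twelve.*

PROOF. Take independent fair signs $\omega_i$, and put
$$\zeta_i=2\omega_iy_i,\qquad \xi_i=\zeta_i+\varepsilon\ell_i .$$
Use the arm $L$ and $m$ arms $F$, but replace the cost $0$ of the $i$-th arm $F$ by $\delta\xi_i$. The original cost $-1,0$ or $1$ of an arm is called its *type*, and the types are independent of the $\xi_i$. Since $|\delta\xi_i|<1$, the first pull reveals the type. At the end we add 2 to all costs.

*Only canonical strategies matter.* The objective is the expected weighted sum of the types plus $\delta P$, where $P$ is the expected weighted sum of the $\xi_i$ over the pulls of type $0$. For the first part, the observed $\xi_i$ are merely a source of randomization.

Suppose a strategy makes a noncanonical move with probability $w$. Change it to play canonically from the first such move onwards. By Lemma 2 the first part decreases by at least $aw$, while $\delta P$ changes by at most $3\delta YN^2w=aw$. We may therefore minimize $P$ over canonical strategies. For all of them the first part is the same, and it is computable from Lemma 1, (3) and (4).

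*The form of $P$.* Continue a canonical strategy through all $N$ pulls, opening $L$ if only $L$ remains. The last pull is never of type $0$, so in $P$ we may give the $t$-th pull the weight $N-1-t$.

Let $B$ be the set of arms of type $0$ opened in phase I. Their second pulls form one consecutive batch, and it is best to make them in increasing order of $\xi_i$. An arm of type $0$ opened in phase II is pulled twice in succession.

Since the types of the arms $F$ are independent and identically distributed, we may assign them in the order of opening. Condition on this sequence of types and on the type of $L$. The times of all pulls are then fixed, apart from the identities of the arms and the order within the batch. If $i_t$ is the $t$-th arm $F$ to be opened, the weighted sum defining $P$ is
$$\sum_{t=1}^mW_t\,\xi_{i_t}+\sum_{i<j\text{ in }B}\min(\xi_i,\xi_j),\tag{6}$$
where the numbers $W_t\in[0,2N]$ depend only on the types. An arm is selected before its sign is seen, so $E\xi_{i_t}=\varepsilon E\ell_{i_t}$.

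Let $t_i$ and $S_t$ refer to the order which the strategy would use if all the arms $F$ had type $0$. This is a randomized strategy for the ordering problem, and every ordering strategy arises in this way. Put $\Phi(S)=\sum_{i<j\text{ in }S}\min(\zeta_i,\zeta_j)$. We distinguish four cases according to the types of the arms $F$.

(i) All types are $0$. This has probability $p_0^m$, and $W_t=2m+2-t$. The set $B$ contains every arm $F$. Hence the expectation of (6) is a constant plus $\varepsilon E\sum_i(m-t_i)\ell_i$.

(ii) The $t$-th type is $-1$ and the others are $0$. This has probability $pp_0^{m-1}$, and $B$ omits only $i_t$. The sum of $\Phi(B)$ over $t$ does not depend on the order.

(iii) The $t$-th type is $1$ and the others are $0$. This has probability $\varepsilon p_0^{m-1}$, and $B=S_{t-1}$.

(iv) At least two types are nonzero. This has probability $O(m^2\varepsilon^2)$.

In (ii) and (iii), the expectation of (6) differs from $E\Phi(B)$ by $O(\varepsilon m^2Y)$. In (iv), it is $O(m^2Y)$. Since $p_0^m=1-O(m\varepsilon)$, we obtain, uniformly over strategies,
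$$P=A_0+\varepsilon E\Big[\sum_i(m-t_i)\ell_i+\sum_{t=1}^{m-1}\Phi(S_t)\Big]+O(\varepsilon^2m^4Y).\tag{7}$$
The constant $A_0$ comes from (i) and (ii). It is computable from expectations involving at most two arms.

Finally, if $i$ is opened before $j$, the term $\min(\zeta_i,\zeta_j)$ has weight $m-t_j$ in (7). This weight is known before $\omega_j$ is seen. Averaging the term over $\omega_j$ gives
$$\omega_iy_i-\max(y_i,y_j).$$
The total weight of $\omega_iy_i$ is $\sum_{t>t_i}(m-t)$, which is known before $\omega_i$ is seen. These terms therefore have mean zero, and the expectation in (7) is $EC$. □

Next we need a hard game against nature, in the sense of Papadimitriou [9]. In a *quadratic game*, signs $z_1,\dots,z_h$ are set in this order. Each round is either a *decision round*, in which the player chooses the sign knowing the earlier ones, or a *coin round*, in which the sign is a fair coin. The player minimizes the expectation of
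$$Q(z)=Q_0+\sum_rQ_rz_r+\sum_{q<r}Q_{qr}z_qz_r .$$
Denote the minimum by $\operatorname{val}$. We call $q<r$ a *predecessor* of $r$ if $Q_{qr}\ne0$.

**LEMMA 4.** *It is PSPACE-hard to distinguish $\operatorname{val}\le1/3$ from $\operatorname{val}\ge2/3$. This holds for games in which $|Q_r|\le1$, $|Q_{qr}|\le1/2$, decision rounds have at most two predecessors, and coin rounds have none.*

PROOF. Every language in PSPACE has a polynomial-time interactive proof with public coins and error at most $1/3$ [3, 13]. For a given input, write the verifier's final test as a circuit of NAND gates reading the prover's bits and the coins. The least probability of rejection is at most $1/3$ for members of the language and at least $2/3$ for nonmembers.

After these bits, append three decision bits $u',v',w$ for each gate, in topological order. If the inputs of the gate are $u,v$, add the penalty
$$(u-u')^2+(v-v')^2+u'v'-2(u'+v')(1-w)+3(1-w).$$
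The last three terms are Rosenberg's quadratic penalty [12]. The whole expression is zero if $u'=u$, $v'=v$ and $w=1-uv$, and is at least 1 otherwise.

Let $Q$ be the sum of the penalties plus one minus the output bit. Its minimum over the appended bits is the indicator of rejection. Replacing bits by signs gives the stated bounds. □

**LEMMA 5.** *From a game as in Lemma 4 one can construct in polynomial time a number $A'$ and an ordering problem with $m=2h$ such that*
$$|\Gamma-A'-\eta\operatorname{val}|\le\eta/24,\qquad \eta=\frac1{720\,m^8}.$$
*Each $y_i$ has at most five values, and all $y_i$ and $|\ell_i|$ are bounded by a polynomial in $m$.*

PROOF. Put $M=30m^4$, so that $\eta=1/(24Mm^4)$. Each round $r$ has two objects, and each object $i$ has a sign $\sigma_i$. In a coin round the two signs are independent and fair. In a decision round they are fixed, one being $+1$ and the other $-1$.

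Ordinarily $y_i=Mr+\sigma_i$. For each predecessor $q$ of $r$, however, the object is *displaced* to
$$y_i=Mq\pm2\quad\text{with probability}\quad \frac\eta2(1\pm\sigma_ic_{qr}),\qquad c_{qr}=\frac{2Q_{qr}}{m+1-2r}.$$
Here $|c_{qr}|\le1$, and each object is displaced with probability at most $2\eta$. We set
$$\ell_i=-M\sum_{q=r}^h\Big(q-\frac12\Big)+\sigma_id_r .\tag{8}$$
In coin rounds $d_r=0$. In decision rounds $d_r$ will be chosen below, with $|d_r|\le5m^2$.

Call an order *nested* if, for every $r$, the objects of round $r$ have ranks $r$ and $m+1-r$.

*Optimal strategies are nested.* The *level* of an object is the integer nearest to $y_i/M$. Let $n_q(t)$ count the objects in $S_t$ from rounds at most $q$. Let $e_q(t)$ count the objects in $S_t$ from later rounds whose level is at most $q$.

In (5), replace each $y_i$ by $M$ times its level and omit the $d_r$. This changes $C$ by at most $3m^4$. For levels $v,v'$ we have
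$$-\max(v,v')=-(h+1)+\#\{q\le h:v,v'\le q\}.$$
By (8), the resulting cost is therefore a constant plus
$$M\sum_{t=1}^{m-1}\sum_{q=1}^h\Big\{\frac{(n_q(t)-q)^2}{2}+n_q(t)e_q(t)+\binom{e_q(t)}2\Big\}.\tag{9}$$
The double sum lies between 0 and $m^4$. Every order satisfies $t-m+2q\le n_q(t)\le t$. A nested order has $n_q(t)=t$ for $t\le q$ and $n_q(t)=\max(q,t-m+2q)$ for $t>q$.

Condition on a history after which a strategy first departs from nested order, at rank $t_0$. We compare it with a nested completion. With probability at least $1-2\eta m$, none of the remaining objects is displaced. On this event each $e_q$ stays constant from then on, and the nested completion minimizes every term of (9) with $t\ge t_0$:

- If $t_0\le q$, then $e_q=0$, and the nested value of $n_q(t)$ is the feasible value nearest to $q$.
- If $t_0>q$, then already $n_q\ge q$. The term increases with $n_q$ in this range, and the nested value is the least feasible one.

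Moreover, one term with $t=t_0$ is smaller by at least $1/2$. If the departure takes the second object of a round $r$ too early, then $n_r(t_0)=r+1$ instead of $r$. Otherwise it takes the first object of a round later than $t_0$, and $n_{t_0}(t_0)=t_0-1$ instead of $t_0$.

The nested completion thus lowers the conditional expectation of $C$ by at least
$$M\Big\{\frac{1-2\eta m}{2}-2\eta m^5\Big\}-6m^4\ge\frac M4-6m^4>0 .$$

*Nested strategies play the game.* Let $z_r$ be the sign of the object of rank $r$, for $r\le h$. In a decision round the strategy chooses $z_r$, and the other object has sign $-z_r$. In a coin round each of the two signs is fair and independent of everything seen before its object is chosen. So $z_1,\dots,z_h$ are generated by a randomized strategy for the game, and every strategy for the game can be played.

The two objects of round $r$ form a pair of weight $r-1$ in (5), and its expected contribution is constant. Now take an object $i$ of round $q$ and an object $j$ of round $r>q$. Replacing $y_i$ by $Mq+\sigma_i$ changes $\max(y_i,y_j)$ only if both objects are displaced. The total effect of these replacements on $EC$ is at most $Mm^4\eta^2=\eta/24$.

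After the replacement, we average over the displacement of $j$. This gives
$$\alpha_0+\alpha_1\sigma_i+\alpha_2\sigma_j-\frac\eta2c_{qr}\,\sigma_i\sigma_j,\tag{10}$$
where the $\alpha$'s are explicit numbers depending on $q,r$, with $|\alpha_1|,|\alpha_2|\le2$. We take $c_{qr}=0$ if $q$ is not a predecessor of $r$. To verify the product term, note that it arises only from a displacement to level $q$, which contributes
$$\frac\eta2(1+\sigma_jc_{qr})(Mq+2)+\frac\eta2(1-\sigma_jc_{qr})(Mq+\sigma_i).$$

Suppose $c_{qr}\ne0$, so that $r$ is a decision round. The earlier object of round $q$ is paired with the two objects of round $r$ with weights $m-r$ and $r-1$. The later object of round $q$ is paired with both with weight $q-1$, and these two products cancel. Hence the product terms contribute to $EC$ the expectation of
$$\frac\eta2c_{qr}(m+1-2r)z_qz_r=\eta Q_{qr}z_qz_r .$$

Linear terms in the signs of coin rounds have mean zero. For a decision round $r$, the linear terms of (10) contribute $\lambda_rz_r$, where $\lambda_r$ is computable and $|\lambda_r|\le4m^2$. The terms (8) add a constant and $d_r(m+1-2r)z_r$. Choose
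$$d_r=\frac{\eta Q_r-\lambda_r}{m+1-2r}.$$
Then $|d_r|\le5m^2$, and every nested strategy satisfies $|EC-A'-\eta EQ(z)|\le\eta/24$ for one computable constant $A'$. Minimizing proves the lemma. □

**THEOREM 3.** *For every fixed $s\ge2$ and $K\ge2$, the problem $\mathcal B(s,K)$ is PSPACE-complete. For $s=2$ it is PSPACE-hard even when every arm has exactly two pulls of equal cost, taking at most twelve values in $[1,3]$.*

PROOF. Membership was shown in Section 2. For $s=2$, apply Lemmas 4, 5 and 3 in turn. Choose $\varepsilon$ to be the reciprocal of a polynomial in $m$, so small that the term $O(\varepsilon m^4Y)$ is at most $\eta/24$ in absolute value. For a computable number $A''$ we obtain
$$|G-A''-\delta\varepsilon\eta\operatorname{val}|\le\frac{\delta\varepsilon\eta}{12}.\tag{11}$$
Comparing $G$ with $A''+\delta\varepsilon\eta/2$ distinguishes the two cases of Lemma 4.

For $s>2$, keep $n$ fixed and add $s-2$ known arms, each with one pull of cost 4. A strategy which uses them can omit those pulls, advance the later ones, and fill the final stages from the original arms. All original costs are below 4 and the weights decrease, so this does not raise the objective. Thus $G$ is unchanged. □

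Theorems 1 and 3 classify all the problems $\mathcal B(s,K)$. The gap in (11) also rules out efficient approximate evaluation and efficient optimal play.

**COROLLARY.** *Fix $s\ge2$ and $K\ge2$, and let all costs be positive.*

- *(i) The minimum expected cost has no fully polynomial-time approximation scheme unless P = PSPACE.*
- *(ii) No polynomial-time algorithm chooses an optimal arm after every history unless BPP = PSPACE.*

PROOF. In the instances above, $1/(\delta\varepsilon\eta)$ and the total weighted cost are polynomially bounded. A relative error equal to the reciprocal of a suitable polynomial therefore suffices to decide the game, which gives (i). For (ii), polynomially many simulations of the algorithm estimate $G$ to the required accuracy. □

*Remark.* The hardness result needs an unbounded number of arms and uses specially constructed finite priors. It does not cover the exponential distribution with gamma priors, or the constant and geometric weights also considered in [6]. Nor does it exclude an approximation scheme whose running time is polynomial for each fixed accuracy.
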